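\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sP}{\mathsf{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}

\title{Quantum Symmetric Private Information Retrieval with Secure Storage and Classically Communicating Eavesdroppers on Every Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $X$-secure, $E$-eavesdropped, $T$-colluding quantum symmetric private information retrieval when all $N$ links are tapped. One eavesdropper holds $E\geq1$ of the quantum answers, and each remaining answer is held by an eavesdropper of its own. The eavesdroppers know every query and may exchange unlimited classical messages, but they have neither quantum links nor prior entanglement. On top of the usual privacy and security constraints, we require that the messages stay hidden from this coalition. Let $G=X+\max(T,E)<N$. With vanishing error and leakage, the capacity tends to $\min\{1-\frac{E}{N},2(1-\frac{G}{N})\}$ as the number of messages grows, and it equals $1-\frac{E}{N}$ for any number of messages if $2G\leq N+E$. Without entanglement between the databases, it tends to $1-\frac{G}{N}$. Thus, for $2G\geq N+E$, the rate that Aytekin, Nomeir, Vithana and Ulukus achieve against $E$ tapped links survives the tapping of all links, although their scheme would leak half of the message. The main step is a distributed form of quantum data hiding, in which each database rotates its own answer using a private key of arbitrarily small rate.
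\end{abstract}

\section{Introduction}

Private information retrieval (PIR) \cite{chor} lets a user download one of $K$ messages from $N$ databases while hiding which one it is. Its capacity was found in \cite{c_pir}. Symmetric PIR (SPIR) also keeps the other messages from the user, and has capacity $1-\frac{1}{N}$ \cite{c_spir}. If $T$ databases collude and $E$ links are tapped, the SPIR capacity becomes $1-\frac{\max(T,E)}{N}$ \cite{wang}. If the storage must reveal nothing to any $X$ databases, cross subspace alignment (CSA) attains the limiting capacity $1-\frac{X+T}{N}$ of $T$-colluding PIR as $K\to\infty$ \cite{csa}.

In quantum PIR \cite{qpir}, the answers are quantum systems and the databases may be entangled. The symmetric $T$-colluding capacity is then $\min\{1,2(1-\frac{T}{N})\}$ \cite{qtpir}, and the $N$-sum box \cite{nsumbox} carries this super-dense coding gain over to CSA. Aytekin, Nomeir, Vithana and Ulukus \cite{source} combine secure storage, collusion, eavesdropping and symmetric privacy. With $G=X+\max(T,E)$, they achieve
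\begin{align}\label{old}
R=1-\frac{G}{N}\qquad\text{and}\qquad R_Q=\min\left\{1,2\left(1-\frac{G}{N}\right)\right\}
\end{align}
with classical and with entangled quantum answers, respectively. Later work adds unresponsive and Byzantine databases \cite{lujafar,alliance}. In \cite{source,alliance}, at most $E$ uplinks and $E$ downlinks are tapped, and the others are trusted. Links can also be protected by keys that the user shares with the databases \cite{kon}; no such keys are available here.

Some link has to be trusted when the answers are classical, since eavesdroppers on all links could pool their records and decode. For quantum answers, this attack requires moving the systems to one place. Quantum data hiding \cite{tdl,ew} exploits this: it encodes data in states that separated parties cannot tell apart by local operations and classical communication (LOCC). High rates are obtained in \cite{hlsw,hls,lww} by applying a random unitary from a long list. In particular, \cite{lww} achieves rate $1-\frac{1}{N}$ with $N$ separated receivers of a noiseless channel. These schemes have one encoder who holds the data and acts jointly on all shares. In retrieval from secure storage, no database knows the message or even its index, and each acts only on its own system.

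In this paper, we determine how much of \eqref{old} survives when an LOCC eavesdropper is placed on each of the $N-E$ trusted links, all queries are exposed, and the messages must still remain secret. We allow vanishing decoding error and vanishing leakage to this coalition, and keep every privacy and security constraint of \cite{source} exact. For $E\geq1$, $G<N$ and $K\to\infty$, the capacity is $\min\{R_Q,1-\frac{E}{N}\}$ with entangled databases, and it is $R$ with quantum answers from unentangled databases. Adapting the long lists of \cite{hlsw,hls,lww} gives only $R_Q-\frac{E}{N}$, because the index into the list takes up part of the signal space. Our main technical result, Lemma~\ref{hide}, shows that lists of arbitrarily small rate suffice. Short keys are familiar from information locking \cite{dhlst,hlsw,dfhl,fhs}, which needs a message of high entropy. Here they hide every individual message, against unlimited rounds of two-way communication.

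\section{Preliminaries}

Logarithms are to base $2$. We write $S(\cdot)$ for von Neumann entropy, $I(\cdot\,;\cdot|\cdot)$ for classical or quantum mutual information, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms. A qudit has dimension $q=2^d$, and $\tau_B=\Id/q^{|B|}$ is the maximally mixed state of a set $B$ of qudits. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $N$.

\begin{definition}[Pauli operators]
For $a,b\in\F_q$, let $\mathsf{X}(a)|j\rangle=|j+a\rangle$ and $\mathsf{Z}(b)|j\rangle=(-1)^{\Tr(bj)}|j\rangle$, where $\Tr$ is the trace from $\F_q$ to $\F_2$. For $x\in(\F_q^2)^N$ with $x_n=(a_n,b_n)$, let $\sP(x)=\bigotimes_n\mathsf{X}(a_n)\mathsf{Z}(b_n)$ and $\supp(x)=\{n:x_n\neq0\}$. Then,
\begin{align}
\sP(x)\sP(x')\sP(x)^\dagger=(-1)^{[x,x']}\sP(x'),\qquad [x,x']=\Tr\sum_n(a_nb'_n+b_na'_n).
\end{align}
\end{definition}

\begin{definition}[Stabilizer states]\label{stab}
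Let $\cD\subseteq(\F_q^2)^N$ be an $\ell$-dimensional $\F_2$-subspace on which $[\cdot,\cdot]$ vanishes. Choose phases $c_v$ that make $v\mapsto c_v\sP(v)$ a representation of $\cD$. For each linear map $z:\cD\to\F_2$, let
\begin{align}\label{rhoz}
\rho_z=q^{-N}\sum_{v\in\cD}(-1)^{z(v)}c_v\sP(v).
\end{align}
This is a state of rank $q^N2^{-\ell}$. Its average over $z$ is $\tau_{[1:N]}$, and $\sP(x)\rho_0\sP(x)^\dagger=\rho_{[x,\cdot]}$.
\end{definition}

\begin{definition}[Separable measurements]
A measurement is separable for a partition of $[1:N]$ if it can be refined into one whose elements are multiples of projectors onto vectors that are products across the parts.
\end{definition}

Every LOCC measurement is separable, and refining a measurement cannot decrease the total variation distance between outcome distributions. We also use the following standard facts.
\begin{itemize}
\item[(F1)] $I(Y;A|Z)\leq2\log\dim A$. The factor $2$ can be dropped if the state is separable between $A$ and $YZ$. Applying a uniform mixture of $m$ unitaries raises the entropy by an amount in $[0,\log m]$. If $\frac12\|\rho-\rho'\|_1\leq\delta$ in dimension $m$, then $|S(\rho)-S(\rho')|\leq\delta\log m+1$. See \cite{wilde}.
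\item[(F2)] For $0<t\leq1$, the unit sphere of $\mathbb{C}^m$ has a $t$-net with at most $(3/t)^{2m}$ points.
\item[(F3)] Let $U_1,\ldots,U_r$ be independent Haar unitaries on $\mathbb{C}^q$, and let the real function $H(U_1,\ldots,U_r)$ be $\Lambda$-Lipschitz for the metric $(\sum_s\|U_s-U'_s\|_2^2)^{1/2}$. Then, $\Pr[H\geq\Ex H+t]\leq e^{-cqt^2/\Lambda^2}$ for an absolute constant $c>0$ \cite{meckes}.
\item[(F4)] If $Y_1,\ldots,Y_r$ are independent Hermitian $m\times m$ matrices with mean zero and operator norm at most $1$, then $\Pr[\lambda_{\max}(\frac1r\sum_sY_s)\geq t]\leq me^{-rt^2/8}$ \cite{tropp}.
\item[(F5)] If states $\rho_1,\ldots,\rho_m$ have support projectors $\Pi_1,\ldots,\Pi_m$, the square-root measurement of these projectors misidentifies $\rho_i$ with probability at most $4\sum_{j\neq i}\tr(\rho_i\Pi_j)$ \cite{hn}.
\end{itemize}

\section{Problem Formulation}

Throughout, $E\geq1$, $M=\max(T,E)$ and $G=X+M<N$. The messages $W_1,\ldots,W_K$ are independent and uniform on $\{0,1\}^L$. Database $n$ holds a classical share $S_n$ of them, with
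\begin{align}\label{xsec}
I(W_{[1:K]};S_\cX)=0,\qquad|\cX|\leq X.
\end{align}
The databases also hold systems $\cA^0_1,\ldots,\cA^0_N$ in a fixed joint state, which includes any common randomness and is independent of all other variables. The user draws a uniform index $\theta$ and classical queries $Q_{[1:N]}$, independently of the messages and the storage. Masking variables, as used in \cite{source}, count as part of the queries. We require
\begin{align}\label{tpriv}
I(\theta;Q_\cT)=0,\qquad|\cT|\leq T.
\end{align}
Database $n$ applies to $\cA_n^0$ a channel that depends on $(Q_n,S_n)$, and sends the output $\cA_n$, whose dimension is fixed. The user measures $\cA_{[1:N]}$ and recovers $W_\theta$ with error probability at most $\epsilon$. As in \cite{source}, symmetric privacy and protection of any $E$ uplinks and $E$ downlinks mean that
\begin{align}
I(W_{[1:K]\setminus\{\theta\}};\cA_{[1:N]}|Q_{[1:N]},\theta)&=0,\label{sym}\\
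I(\theta;Q_{\cE_1},\cA_{\cE_2})=I(W_{[1:K]};\cA_{\cE_2}|Q_{\cE_1})&=0,\qquad|\cE_1|,|\cE_2|\leq E.\label{eav}
\end{align}

We add one requirement. Let $\rho(w,Q)$ be the state of $\cA_{[1:N]}$ given that $W_{[1:K]}=w$ and that the queries are $Q$.

\begin{definition}[All-link secrecy]\label{all}
A scheme has leakage at most $\delta$ if the following holds for all $w,w',Q$ and every set $\cE$ of $E$ databases. For each LOCC measurement in which one party holds $\cA_\cE$ and every other answer is held by a different party, the outcome distributions on $\rho(w,Q)$ and $\rho(w',Q)$ are within total variation distance $\delta$.
\end{definition}

The measurement may depend on $w$, $w'$ and $Q$, and may use any number of rounds. The parties share no entanglement, as they could otherwise teleport the answers to one place and decode.

Let $D_J=\sum_{n\in J}\log\dim\cA_n$ and $D=D_{[1:N]}$. The rate is $L/D$. The capacity $C_Q$ is the supremum of the limiting rates of schemes that satisfy \eqref{xsec}--\eqref{eav} with $L\to\infty$ and $\epsilon,\delta\to0$. We write $C_{\rm sep}$ for the capacity when the shared state must be a mixture of product states. We write $C_{\rm grp}$ for the capacity with entanglement when Definition~\ref{all} must hold for \emph{every} partition of the answers among parties that hold at most $E$ answers each.

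\begin{remark}
Definition~\ref{all} protects the messages, while $\theta$ is protected only by \eqref{tpriv} and \eqref{eav}. For $K\geq2$, the index cannot be hidden from a coalition that reads all queries. If $Q_{[1:N]}$ were independent of $\theta$, a user who asks for $W_1$ could also decode $W_2$, contradicting \eqref{sym}.
\end{remark}

\section{Main Results}

\begin{theorem}\label{thm_sep}
With quantum answers from unentangled databases, the capacity under all-link secrecy satisfies
\begin{align}
1-\frac{G}{N}\leq C_{\rm sep}\leq1-\frac{G}{N}+\frac{M}{NK}.
\end{align}
\end{theorem}

\begin{remark}
With classical answers the capacity is zero. Quantum downlinks alone therefore restore the whole classical rate in \eqref{old}.
\end{remark}

\begin{theorem}\label{thm_main}
With entangled databases, the capacity under all-link secrecy satisfies
\begin{align}
\min\left\{1-\frac{E}{N},\,2\left(1-\frac{G}{N}\right)\right\}\leq C_Q\leq\min\left\{1-\frac{E}{N},\,2\left(1-\frac{G}{N}\right)+\frac{2M}{NK}\right\}.
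\end{align}
In particular, $C_Q$ tends to the lower bound as $K\to\infty$. It equals the lower bound for every $K$ if $2G\leq N+E$, and for every $K\geq2$ if $X=0$.
\end{theorem}

\begin{remark}
If $2G\geq N+E$, the lower bound is the rate $R_Q$ in \eqref{old}, so the $N-E$ additional eavesdroppers cost nothing. Otherwise, no scheme can retain $R_Q$. For example, $N=3$ and $X=T=E=1$ give $C_Q=R_Q=\frac23$ for every $K$.
\end{remark}

\begin{remark}
The scheme of \cite{source}, which was not designed for this adversary, leaks half of $W_\theta$ to it. The transfer matrix of that scheme is block diagonal, so the first of its two instances is read from stabilizers made of $\mathsf{Z}$ operators only. Measuring each qudit in the computational basis reveals their eigenvalues, and the masks are known from the uplinks.
\end{remark}

\begin{theorem}\label{thm_grp}
Against any number of LOCC eavesdroppers that hold at most $E$ answers each, $C_{\rm grp}\geq R_Q-\frac{E}{N}$. If $2G\leq N$, then $C_{\rm grp}=1-\frac{E}{N}$ for every $K$.
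\end{theorem}

\section{Achievable Scheme}

All three theorems use one scheme with different parameters. Its storage, queries and Pauli encoding are those of quantum CSA \cite{csa,nsumbox,source}. As in \cite{qtpir,nsumbox}, symmetric privacy comes from a mixed stabilizer state. We drop the masking variables, pass to a random subgroup of the stabilizer, and let each database rotate its answer.

\subsection{Storage, Queries and Answers}

Let $q=2^d\geq2N$, and fix integers $L_1\geq L_2\geq0$ with
\begin{align}\label{par}
1\leq L_1\leq N-G,\qquad\lambda:=L_1+L_2\leq N.
\end{align}
Take distinct $\alpha_1,\ldots,\alpha_N,f_1,\ldots,f_{L_1}\in\F_q$, and let $\beta_n=\prod_{i\neq n}(\alpha_n-\alpha_i)^{-1}$. By Lagrange interpolation, a polynomial $g$ satisfies
\begin{align}\label{lag}
\sum_n\beta_ng(\alpha_n)=0\ \text{ if }\deg g\leq N-2,\qquad
\sum_n\frac{\beta_ng(\alpha_n)}{f_j-\alpha_n}=\frac{g(f_j)}{\prod_n(f_j-\alpha_n)}\ \text{ if }\deg g\leq N-1.
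\end{align}
Let $\cV$ consist of the $q^\lambda$ vectors $v$ with
\begin{align}
v_n=\big(g_2(\alpha_n),\,\beta_ng_1(\alpha_n)\big),\qquad\deg g_1<L_1,\quad\deg g_2<L_2.
\end{align}
By \eqref{par} and \eqref{lag}, $[\cdot,\cdot]$ vanishes on $\cV$. A nonzero $v\in\cV$ has fewer than $L_1$ zero coordinates. For $|J|<L_1$, exactly $q^{L_1-|J|}$ polynomials $g_1$ vanish at all $\alpha_n$ with $n\in J$. Hence, for all $v\in\cV\setminus\{0\}$ and $J\subseteq[1:N]$,
\begin{align}\label{weight}
|\supp(v)|>G,\qquad\big|\{v'\in\cV\setminus\{0\}:v'_J=0\}\big|\leq q^{\lambda-|J|}.
\end{align}
For an array $V=(V(\kappa,j))\in\F_q^\lambda$, where $\kappa\in\{1,2\}$ and $j\in[1:L_\kappa]$, define
\begin{align}\label{pair}
\langle V,v\rangle=\Tr\sum_{\kappa,j}\frac{g_\kappa(f_j)V(\kappa,j)}{\prod_n(f_j-\alpha_n)}.
\end{align}
The values $g_\kappa(f_j)$ are coordinates on $\cV$, so every $\F_2$-linear functional on $\cV$ has this form.

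The scheme has three public ingredients, to be chosen below:
\begin{itemize}
\item an $\ell$-dimensional $\F_2$-subspace $\cD\subseteq\cV$;
\item a channel $\cR$ that applies a uniformly random unitary from a list of $N$-fold tensor products;
\item a codebook that assigns a linear map $z(w):\cD\to\F_2$ to each $w\in\{0,1\}^L$.
\end{itemize}
Message $W_k$ is represented by an array $V_k$ such that $\langle V_k,\cdot\rangle=z(W_k)$ on $\cD$. The storage and the queries of database $n$ are
\begin{align}
S_n(\kappa,j)&=[V_1(\kappa,j),\ldots,V_K(\kappa,j)]^t+\sum_{i=1}^X(f_j-\alpha_n)^iR_i(\kappa,j),\\
Q_n(j)&=\frac{1}{f_j-\alpha_n}\Big(e_\theta+\sum_{i=1}^M(f_j-\alpha_n)^iZ_i(j)\Big),
\end{align}
where $e_\theta$ is the $\theta$th unit vector, and the $R_i(\kappa,j)$ and $Z_i(j)$ are independent and uniform in $\F_q^K$. Database $n$ computes
\begin{align}\label{ans}
a_n(\kappa)=\sum_{j=1}^{L_\kappa}S_n(\kappa,j)^tQ_n(j)=\sum_{j=1}^{L_\kappa}\frac{V_\theta(\kappa,j)}{f_j-\alpha_n}+h_\kappa(\alpha_n),
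\end{align}
where the polynomial $h_\kappa$ has degree less than $G$ and does not depend on $n$. The databases share the state $\rho_0$ of Definition~\ref{stab}, one qudit each. They apply $\sP(x)$ with $x_n=(a_n(1),\beta_na_n(2))$, apply $\cR$, and send the qudits. The user is not told which unitary was drawn.

\begin{lemma}\label{exact}
For all values of the queries, the storage noise and the other messages, the answers are in the state $\cR(\rho_{z(W_\theta)})$. Constraints \eqref{xsec}--\eqref{eav} hold.
\end{lemma}

\begin{IEEEproof}
For $v\in\cD$, we have $[x,v]=\Tr\sum_{\kappa,n}\beta_ng_\kappa(\alpha_n)a_n(\kappa)$. Since $\deg(g_\kappa h_\kappa)\leq N-2$, \eqref{lag} and \eqref{ans} give $[x,v]=\langle V_\theta,v\rangle$. This proves the first claim, and \eqref{sym} follows. Any $X$ shares are uniform given the messages, and any $M$ queries are uniform given $\theta$, because the noise enters through invertible scaled Vandermonde matrices. By \eqref{rhoz} and \eqref{weight}, any $E\leq G$ qudits of $\rho_z$ are maximally mixed, and product unitaries preserve this. These facts give \eqref{xsec}, \eqref{tpriv} and \eqref{eav}.
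\end{IEEEproof}

\begin{lemma}\label{decode}
If $\cR$ is a mixture of $m$ unitaries, there is a codebook for which every message is decoded with error probability at most $16m2^{L-\ell}$.
\end{lemma}

\begin{IEEEproof}
The support projector $\Pi_z$ of $\cR(\rho_z)$ has rank at most $mq^N2^{-\ell}$, and $\Ex_z\cR(\rho_z)=\tau_{[1:N]}$. Thus, $\Ex\tr(\cR(\rho_z)\Pi_{z'})\leq m2^{-\ell}$ for independent uniform $z,z'$. Draw $2^{L+1}$ codewords independently. By (F5), the expected average error probability is at most $8m2^{L-\ell}$. Fix a draw that meets this bound and keep its better half.
\end{IEEEproof}

\subsection{Choice of the Stabilizer}

We first treat eavesdroppers who measure in independent Haar-random bases. Let $\rho$ be a state of $N$ qudits, let $J,B\subseteq[1:N]$ be disjoint, and let $\psi_J=\bigotimes_{j\in J}\psi_j$ with $\psi_j\in\mathbb{C}^q$. Define
\begin{align}
\sigma_B(\psi_J)=q^{|J|}\langle\psi_J|\rho_{J\cup B}|\psi_J\rangle,\qquad F_B(\psi_J)=\|\sigma_B(\psi_J)-\tau_B\|_1,
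\end{align}
where $\rho_{J\cup B}$ is the reduced state. Up to normalization, $\sigma_B$ is the state of $B$ given the outcome $\psi_J$. Its trace is the scalar $\sigma_\emptyset(\psi_J)$. We call $\rho$ \emph{$\eta$-flat} if $\Ex F_B(\xi_J)\leq\eta$ for all disjoint $J,B$ with $1\leq|B|\leq E$, where the $\xi_j$ are independent Haar unit vectors.

\begin{lemma}\label{flat}
For each $\ell\leq\lambda d$, there is an $\ell$-dimensional $\F_2$-subspace $\cD\subseteq\cV$ such that, for all $B\subseteq[1:N]$,
\begin{align}\label{gamma}
\Gamma(B):=\sum_{v\in\cD\setminus\{0\}}q^{-|\supp(v)\setminus B|}\leq4^N2^\ell q^{-(N-|B|)}.
\end{align}
For this $\cD$, every $\rho_z$ is $\eta$-flat with $\eta=2^N\sqrt{2^\ell q^{-(N-E)}}$.
\end{lemma}

\begin{IEEEproof}
A uniformly random $\cD$ contains a given nonzero $v\in\cV$ with probability at most $2^\ell q^{-\lambda}$. Grouping the vectors by their set $J$ of zero coordinates outside $B$, we obtain from \eqref{weight} that
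\begin{align}
\Ex\,\Gamma(B)\leq2^\ell q^{-\lambda}\sum_{J\subseteq B^c}q^{\lambda-|J|}q^{-(N-|B|-|J|)}\leq2^N2^\ell q^{-(N-|B|)}.
\end{align}
Hence, some $\cD$ has $\sum_Bq^{N-|B|}\Gamma(B)\leq4^N2^\ell$, which gives \eqref{gamma}. For $\rho=\rho_z$,
\begin{align}\label{expand}
\sigma_B(\xi_J)-\tau_B=q^{-|B|}\sum_{\substack{v\in\cD\setminus\{0\}\\ \supp(v)\subseteq J\cup B}}(-1)^{z(v)}c_v\prod_{j\in J}\langle\xi_j|\sP(v_j)|\xi_j\rangle\;\sP(v_B).
\end{align}
For single-qudit Pauli operators $P,P'$, the Haar second moment is
\begin{align}
\Ex\,\langle\xi|P|\xi\rangle\overline{\langle\xi|P'|\xi\rangle}=\frac{\tr P\;\overline{\tr P'}+\tr(PP'^\dagger)}{q(q+1)}.
\end{align}
It equals $0$ if $P\neq P'$, $1$ if $P=P'=\Id$, and $\frac{1}{q+1}$ otherwise. The terms of \eqref{expand} are therefore orthogonal in expectation, and
\begin{align}
(\Ex F_B)^2\leq q^{|B|}\,\Ex\|\sigma_B-\tau_B\|_2^2\leq\Gamma(B).
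\end{align}
Flatness now follows from \eqref{gamma} with $|B|\leq E$.
\end{IEEEproof}

\subsection{Secrecy from Short Private Keys}

Fix a list $U_1,\ldots,U_r$ of unitaries on $\mathbb{C}^q$. Database $n$ draws a private uniform key $s_n\in[1:r]$ and applies $U_{s_n}$. Denote this channel by $\cR_n$, and let $\cR_B=\bigotimes_{n\in B}\cR_n$ and $\cR=\cR_{[1:N]}$. Let $\mathcal{P}_n(\Delta)=\tau_{\{n\}}\otimes\tr_n\Delta$ be the corresponding average over a Haar unitary. The next lemma is a concentration argument of the kind used in \cite{hlsw,dfhl,fhs}.

\begin{lemma}\label{list}
Let $1/q\leq\eta\leq1$. Let $\mathcal{F}$ be a family of $4$-Lipschitz real functions on the unit sphere of $\mathbb{C}^q$, and let $\mathcal{G}$ be a family of operators $0\leq\Delta\leq\Id$, each on at most $N$ qudits. If both families have size $q^{O(q)}$, there is a list with $r=O(\eta^{-2}\log q)$ such that
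\begin{align}
\Big|\frac1r\sum_sg(U_s^\dagger\phi)-\Ex g(\xi)\Big|&\leq\eta&&\text{for all $g\in\mathcal{F}$ and all unit vectors $\phi$},\label{lista}\\
\cR_n(\Delta)&\leq\mathcal{P}_n(\Delta)+\eta\Id&&\text{for all $\Delta\in\mathcal{G}$ and each of its qudits $n$},\label{listb}
\end{align}
where $\xi$ is a Haar unit vector.
\end{lemma}

\begin{IEEEproof}
Draw $r=\lceil c'\eta^{-2}\log q\rceil$ independent Haar unitaries, with $c'$ a large constant. For fixed $g$ and $\phi$, the average in \eqref{lista} is a $4/\sqrt r$-Lipschitz function of the list. By (F3), it deviates from its mean by more than $\eta/2$ with probability at most $2e^{-\Omega(qr\eta^2)}$. It suffices to exclude this for $\phi$ in an $\eta/8$-net, which has $q^{O(q)}$ points.

For fixed $\Delta$ and $n$, let $H=\lambda_{\max}(\cR_n(\Delta)-\mathcal{P}_n(\Delta))\leq1$. By (F4), $\Ex H\leq\eta/4+q^Ne^{-r\eta^2/128}\leq\eta/2$. The operator norm of $(U-U')\otimes\Id$ is at most $\|U-U'\|_2$, so $H$ is $2/\sqrt r$-Lipschitz. By (F3), $\Pr[H>\eta]\leq e^{-\Omega(qr\eta^2)}$. A union bound over the $q^{O(q)}$ events completes the proof.
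\end{IEEEproof}

We would like to use \eqref{lista} to replace each eavesdropper's measurement vector by a Haar vector. The obstacle is that $F_B$ need not have a small Lipschitz constant, since the eavesdroppers can choose vectors that overlap unusually strongly with the state. We handle this by cutting off the large eigenvalues of a conditional state. The part that remains already carries almost all of the probability, and completeness of the measurement then forces the discarded part to be small.

\begin{lemma}\label{hide}
Let $1/q\leq\eta\leq1$, and take any family of at most $q^N$ states that are $\eta$-flat. There is a list with $r=O(\eta^{-2}\log q)$ for which the following holds. For every $\rho$ in the family, every set $\cE$ of size $E$, and every measurement that is separable for the partition into $\cE$ and singletons, the outcome distributions on $\cR(\rho)$ and on $\tau_{[1:N]}$ are within total variation distance $O(\eta^{2^{-N}})$.
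\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Setup.} Fix a $q^{-N-1}$-net of the unit sphere of $\mathbb{C}^q$, and let $\tilde\psi$ denote a net point nearest to $\psi$. For unit vectors $\psi_j$, rounding any of them to the net moves $\psi_J$ by at most $Nq^{-N-1}$. It therefore changes $q^{|B|}\sigma_B(\psi_J)$ by at most $2N/q=O(\eta)$ in trace norm.

We take the list from Lemma~\ref{list}, and name the members of $\mathcal{F}$ and $\mathcal{G}$ as they arise. Each member is determined by $\rho$, a bounded number of subsets of $[1:N]$, and at most $N$ net points. Thus, both families have size $q^{O(q)}$, and they depend on neither the list nor the measurement.

Fix $\rho$ and $\cE$, and number the qudits outside $\cE$ as $1,\ldots,m$, where $m=N-E$. After refinement, outcome $y$ corresponds to $q^N\mu(y)$ times the projector onto a product of unit vectors $\phi_{y,1}\otimes\cdots\otimes\phi_{y,m}\otimes\chi_y$. Here, $\mu$ is the outcome distribution on $\tau_{[1:N]}$. Draw $y\sim\mu$, uniform keys $s_1,\ldots,s_m$, and Haar vectors $\xi_1,\ldots,\xi_m$, all independently. Put $\psi_j=U_{s_j}^\dagger\phi_{y,j}$.

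The measurement elements sum to $\Id$. Taking a partial trace shows that, for any fixed keys, the projector onto $\psi_{[1:j]}$ has mean $\tau_{[1:j]}$. Hence,
\begin{align}\label{norm}
\Ex\,\sigma_\emptyset(\psi_1,\ldots,\psi_j)=1,\qquad0\leq j\leq m.
\end{align}
Define
\begin{align}
b_j=\max_{t,B}\ \Ex F_B(\psi_1,\ldots,\psi_j,\xi_{j+1},\ldots,\xi_t),
\end{align}
where $j\leq t\leq m$, $B\subseteq[t+1:N]$ and $1\leq|B|\leq E$. Flatness gives $b_0\leq\eta$, and \eqref{norm} gives $b_j\leq2$.

\emph{Step 2: One link at a time.} We show that
\begin{align}\label{rec}
b_j=O\big(\sqrt{b_{j-1}+\eta}\big),\qquad1\leq j\leq m.
\end{align}
Let $\zeta=b_{j-1}+\eta\leq3$, and fix $t,B$ as in the definition of $b_j$. Put $u=(\tilde\psi_1,\ldots,\tilde\psi_{j-1})$ and $\omega=q\,\sigma_{\{j\}}(u)$. For any $x\in\mathbb{C}^q$, not necessarily of unit length, let
\begin{align}
|x|_\omega^2=\langle x|\omega|x\rangle=\sigma_\emptyset(u,x),\qquad\Phi(x)=\Ex_{\xi_{j+1},\ldots,\xi_t}F_B(u,x,\xi_{j+1},\ldots,\xi_t).
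\end{align}
We can write $\sigma_B(u,x,\xi_{j+1},\ldots,\xi_t)=C_x^\dagger C_x$, where
\begin{align}
C_x=q^{t/2}\rho_{[1:t]\cup B}^{1/2}\big(|u,x,\xi_{j+1},\ldots,\xi_t\rangle\otimes\Id_B\big).
\end{align}
This operator is linear in $x$, and the mean of $\|C_x\|_2^2$ over $\xi_{j+1},\ldots,\xi_t$ is $|x|_\omega^2$. The inequality $\|C^\dagger C-C'^\dagger C'\|_1\leq(\|C\|_2+\|C'\|_2)\|C-C'\|_2$ and Cauchy--Schwarz give
\begin{align}\label{lip}
|\Phi(x)-\Phi(x')|\leq(|x|_\omega+|x'|_\omega)\,|x-x'|_\omega.
\end{align}

Let $\Pi$ project onto the eigenvectors of $\omega$ with eigenvalue at most $2$. Then, $|\Pi x|_\omega\leq\sqrt2\|x\|$, so $x\mapsto\Phi(\Pi x)$ and $x\mapsto|\Pi x|_\omega^2$ are $4$-Lipschitz on the unit sphere. We place both in $\mathcal{F}$. The key $s_j$ is independent of $(y,s_1,\ldots,s_{j-1})$, which determine $u$ and $\phi_{y,j}$. Therefore, \eqref{lista} gives
\begin{align}\label{swap}
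\Ex\,\Phi(\Pi\psi_j)\leq\Ex\,\Phi(\Pi\xi_j)+\eta,\qquad\Ex|\Pi\psi_j|_\omega^2\geq\Ex|\Pi\xi_j|_\omega^2-\eta.
\end{align}
Every $a\geq0$ satisfies $a\mathbf{1}\{a\leq2\}\geq1-|a-1|$. Applying this to the eigenvalues of $\omega$,
\begin{align}\label{mass}
\Ex|\Pi\xi_j|_\omega^2=\frac1q\Ex\tr(\omega\Pi)\geq1-\frac1q\Ex\|\omega-\Id\|_1=1-\Ex F_{\{j\}}(u)\geq1-O(\zeta).
\end{align}
The last step uses the rounding bound and the pair $(j-1,\{j\})$ in the definition of $b_{j-1}$.

Now let $x$ be either $\psi_j$ or $\xi_j$. By \eqref{norm} and rounding, $\Ex|x|_\omega^2\leq1+O(\eta)$. By \eqref{swap} and \eqref{mass}, $\Ex|\Pi x|_\omega^2\geq1-O(\zeta)$. Since $\Pi$ commutes with $\omega$,
\begin{align}
\Ex|x-\Pi x|_\omega^2=\Ex|x|_\omega^2-\Ex|\Pi x|_\omega^2=O(\zeta).
\end{align}
By \eqref{lip} and Cauchy--Schwarz, $\Ex|\Phi(x)-\Phi(\Pi x)|=O(\sqrt\zeta)$ for both choices of $x$. Together with \eqref{swap}, this yields
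\begin{align}
\Ex\,\Phi(\psi_j)\leq\Ex\,\Phi(\xi_j)+O(\sqrt\zeta)\leq b_{j-1}+O(\sqrt\zeta)=O(\sqrt\zeta).
\end{align}
Undoing the rounding costs $O(\eta)$, and \eqref{rec} follows. Iterating it gives $b_m=O(\eta^{2^{-N}})$.

\emph{Step 3: The eavesdropper on $\cE$.} The probability of $y$ on $\cR(\rho)$ is
\begin{align}
p(y)=\mu(y)\,\Ex_{s_1,\ldots,s_m}\langle\chi_y|\cR_\cE\big(q^E\sigma_\cE(\psi_{[1:m]})\big)|\chi_y\rangle.
\end{align}
The vector $\chi_y$ is arbitrary, so we need an operator lower bound. Let $\Delta$ be the positive part of $\Id-q^E\sigma_\cE(\tilde\psi_1,\ldots,\tilde\psi_m)$. Then, $0\leq\Delta\leq\Id$, and the rounding bound gives
\begin{align}
q^E\sigma_\cE(\psi_{[1:m]})\geq(1-O(\eta))\Id-\Delta,\qquad q^{-E}\tr\Delta\leq F_\cE(\psi_{[1:m]})+O(\eta).
\end{align}
We place $(\bigotimes_{n\in J}\mathcal{P}_n)(\Delta)$ in $\mathcal{G}$ for every $J\subseteq\cE$. The maps $\cR_n$ are positive and unital. Applying \eqref{listb} to the qudits of $\cE$ in turn thus gives $\cR_\cE(\Delta)\leq(q^{-E}\tr\Delta+E\eta)\Id$. Consequently,
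\begin{align}
p(y)\geq\mu(y)\big(1-\Ex_{s_1,\ldots,s_m}F_\cE(\psi_{[1:m]})-O(\eta)\big).
\end{align}
The total variation distance is $\sum_y(\mu(y)-p(y))^+\leq b_m+O(\eta)=O(\eta^{2^{-N}})$.
\end{IEEEproof}

\subsection{Achievability of Theorems~\ref{thm_sep} and \ref{thm_main}}

For Theorem~\ref{thm_sep}, take $L_1=N-G$ and $L_2=0$. The stabilizer then consists of $\mathsf{Z}$ operators, so $\rho_0$ is diagonal and is a mixture of product states. For Theorem~\ref{thm_main}, take $\lambda=\min\{N-E,2(N-G)\}$, $L_1=\lceil\lambda/2\rceil$ and $L_2=\lfloor\lambda/2\rfloor$. Both choices satisfy \eqref{par} and $\lambda\leq N-E$.

Fix $0<\gamma<\frac{1}{3N+3}$, let $d$ be large, and put
\begin{align}
\ell=\lfloor(\lambda-2\gamma)d\rfloor,\qquad L=\ell-\lceil(3N+1)\gamma d\rceil.
\end{align}
Lemma~\ref{flat} gives a $\cD$ for which all $2^\ell\leq q^N$ states $\rho_z$ are $\eta$-flat with $\eta=2^Nq^{-\gamma}$. Lemma~\ref{hide} then gives a list with $r\leq q^{3\gamma}$. By Lemma~\ref{exact} and the triangle inequality, every codebook has leakage $\delta=O(q^{-\gamma2^{-N}})$. Since $\cR$ is a mixture of $r^N$ unitaries, Lemma~\ref{decode} gives a codebook with $\epsilon\leq16q^{-\gamma}$. Thus, $\epsilon$ and $\delta$ decay exponentially in $L$, while
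\begin{align}
\frac{L}{D}=\frac{L}{Nd}\longrightarrow\frac{\lambda-(3N+3)\gamma}{N}.
\end{align}
Letting $\gamma\to0$ proves both lower bounds.

\subsection{Achievability of Theorem~\ref{thm_grp}}

Here we follow the net argument of \cite{hlsw,hls}, with product unitaries in place of joint ones. Let $\lambda=\min\{N,2(N-G)\}$, split evenly as above. We may assume $\lambda>E$. Take $\cD=\cV$, so that $\ell=\lambda d$ and $\Gamma(\emptyset)\leq4^N$ by \eqref{gamma}.

Let $U$ be a tensor product of $N$ independent Haar unitaries. For a fixed $z$ and a fixed unit vector $\phi$ of $N$ qudits, let
\begin{align}
Y=q^N\langle\phi|U\rho_zU^\dagger|\phi\rangle=\sum_{v\in\cD}(-1)^{z(v)}c_v\langle\phi|U\sP(v)U^\dagger|\phi\rangle.
\end{align}
Then, $Y\geq0$ and $\Ex Y=1$. Distinct terms are orthogonal, because replacing $U$ by $U\sP(x)$ preserves its distribution and multiplies the term $v$ by $(-1)^{[x,v]}$.

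Fix a support of size $t$. Up to phases, the $(q^2-1)^t$ Pauli operators with this support are conjugate under product unitaries, since each nontrivial factor is a multiple of a traceless Hermitian involution. Their squared expectation values in any state sum to at most $q^t$. Hence, a term with $|\supp(v)|=t$ has second moment at most $q^t/(q^2-1)^t\leq(2/q)^t$, and $\Ex Y^2\leq1+2^N\Gamma(\emptyset)=O(1)$.

Fix $0<\gamma<\frac14$. Let $\cR$ be the mixture of $r=\lceil q^{E+3\gamma}\rceil$ independent copies of $U$; the databases pick one using common randomness. Chernoff's method with $e^{-a}\leq1-a+a^2/2$ for $a\geq0$ gives
\begin{align}
\Pr\big[q^N\langle\phi|\cR(\rho_z)|\phi\rangle\leq1-q^{-\gamma}\big]\leq\exp\Big(-\frac{rq^{-2\gamma}}{2\Ex Y^2}\Big)=e^{-\Omega(q^{E+\gamma})}.
\end{align}
Take a union bound over all $z$, all partitions into parts of size at most $E$, and all products of points from $q^{-N-1}$-nets of the parts. There are $e^{O(q^E\log q)}$ such events. For large $d$, some list therefore satisfies $q^N\langle\phi|\cR(\rho_z)|\phi\rangle\geq1-O(q^{-\gamma})$ for all $z$ and all unit $\phi$ that are products across such a partition.

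For any refined separable measurement, each outcome then has at least $1-O(q^{-\gamma})$ times its probability on $\tau_{[1:N]}$, so the leakage is $O(q^{-\gamma})$. With $L=\ell-\lceil(E+4\gamma)d\rceil$, Lemma~\ref{decode} gives $\epsilon=O(q^{-\gamma})$. Letting $d\to\infty$ and then $\gamma\to0$ gives the rate $\frac{\lambda-E}{N}=R_Q-\frac{E}{N}$.

\section{Converse}

Consider an arbitrary scheme. By Fano's inequality and data processing,
\begin{align}\label{fano}
(1-\epsilon)L-1\leq I(W_\theta;\cA_{[1:N]}|Q_{[1:N]},\theta).
\end{align}
We bound the right side in two ways.

\subsection{The Bound Due to the Eavesdroppers}

As in \cite{lww}, we compare the information in the answers with what is available by LOCC. Fix $\cE$ and $Q$, write $\rho_w=\rho(w,Q)$, and let $\bar\rho$ be the average over $w$. Let $\mathcal{M}$ measure every answer outside $\cE$ in the computational basis. The eavesdroppers can apply $\mathcal{M}$ and send the outcomes to the holder of $\cA_\cE$, who can then run the optimal test between $w$ and $w'$. Hence, $\frac12\|\mathcal{M}(\rho_w)-\mathcal{M}(\rho_{w'})\|_1\leq\delta$. By convexity, the same bound holds with $\bar\rho$ in place of $\rho_{w'}$.

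The channel $\mathcal{M}$ is a uniform mixture of $2^{D_{\cE^c}}$ diagonal unitaries. By (F1),
\begin{align}
S(\bar\rho)-\Ex_wS(\rho_w)\leq S(\mathcal{M}(\bar\rho))-\Ex_wS(\mathcal{M}(\rho_w))+D_{\cE^c}\leq\delta D+1+D_{\cE^c}.
\end{align}
The mean of the left side over $Q$ is $I(W_{[1:K]};\cA_{[1:N]}|Q_{[1:N]},\theta)$, which is at least the right side of \eqref{fano}. Averaging over $\cE$ gives
\begin{align}
(1-\epsilon)L\leq\Big(1-\frac{E}{N}+\delta\Big)D+2.
\end{align}
Thus, $C_{\rm grp}\leq C_Q\leq1-\frac{E}{N}$. Since $R_Q=1$ when $2G\leq N$, this completes the proof of Theorem~\ref{thm_grp}.

\subsection{The Bound Due to Storage Security and Privacy}

This bound combines the conditioning argument of \cite{csa} with the dimension bound of \cite{qtpir}. Let $c=1$ for unentangled databases and $c=2$ otherwise. Partition $[1:N]$ into $\cX,\cT,J$ with $|\cX|=X$ and $|\cT|=M$, and put $Y=(S_\cX,\cA^0_\cX,Q_\cT)$.

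Consider the moment at which only the databases in $\cT$ have answered. By \eqref{tpriv} or \eqref{eav}, $Q_\cT$ is independent of $\theta$. The joint state of $(W_{[1:K]},Y,\cA_\cT)$ is therefore the same for every value of $\theta$. By \eqref{xsec}, $Y$ is independent of the messages. Independence of the messages and (F1) give
\begin{align}\label{small}
\sum_{k=1}^KI(W_k;Y,\cA_\cT)\leq I(W_{[1:K]};Y,\cA_\cT)=I(W_{[1:K]};\cA_\cT|Y)\leq cD_\cT.
\end{align}
Given $\theta=k$, a holder of $(Y,\cA_\cT)$ can sample the remaining queries conditionally on $Q_\cT$ and then produce $\cA_\cX$. By data processing and (F1),
\begin{align}\label{each}
I(W_k;\cA_{[1:N]}|Q_{[1:N]},\theta=k)\leq I(W_k;Y,\cA_\cT)+cD_J.
\end{align}
Averaging over $k$ and over the partitions, and using \eqref{fano} and \eqref{small},
\begin{align}\label{last}
(1-\epsilon)L-1\leq c\Big(1-\frac{G}{N}+\frac{M}{NK}\Big)D.
\end{align}
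If $X=0$ and $K\geq2$, then $Y=Q_\cT$. Evaluating $I(W_k;Y,\cA_\cT)$ at a value $\theta\neq k$ shows that it is zero, by \eqref{sym}. The term $\frac{M}{NK}$ then disappears from \eqref{last}. This completes the proofs of Theorems~\ref{thm_sep} and \ref{thm_main}.

\section{Conclusions}

We extended the model of \cite{source} by exposing all queries and placing a classically communicating eavesdropper on every link that it trusts. With vanishing error and leakage, and as $K\to\infty$, keeping the messages secret caps the quantum rate at $1-\frac{E}{N}$ and has no other cost in rate. Without entanglement, quantum answers retain the full classical rate.

Our unitaries and codebooks are not explicit, the decoder is not shown to be efficient, and we do not obtain the zero decoding error of \cite{source}. The bounds on $C_Q$ differ by up to $\frac{2M}{NK}$ when $X\geq1$ and $2G>N+E$. We also leave open whether the rate of Theorem~\ref{thm_main} is achievable against several eavesdroppers that each hold $E\geq2$ answers when $2G>N$.

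\end{document}
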